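\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}[1][Proof]
  {\medskip\par\noindent{\bf #1:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Age of $k$-out-of-$n$ Systems on a Gossip Network:\\
A Short Proof by Looking Backward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that splits each update into $n$ keys, one for each
receiver. Receivers forward only their own keys, and a node decodes an update
once $k$ of its neighbors have supplied theirs. Updates and edge activations
are independent Poisson processes with arbitrary positive rates, and $k$ is at
most the number of receivers that send to the node. Bayram, Bastopcu, Belabbas
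and Ba\c{s}ar determined the almost sure time average of the version age in
this model, both with and without memory. We give a short proof of both
formulas by looking backward from a single instant. In the stationary system,
the age with memory is a Poisson count over an independent window, and the age
without memory is geometric. The two formulas are the means of these two laws.
\end{abstract}

\section{Introduction}

In threshold cryptography, erasure coding and sensor fusion, a receiver must
gather several pieces of the same update before it can use any of them. Bayram,
Bastopcu, Belabbas and Ba\c{s}ar~\cite{bbbb} asked how far such a receiver lags
behind the source when the pieces travel by gossip. They measured the lag by
the version age of information~\cite{yates,abolhassani}. Their two theorems
give its time average on a heterogeneous Poisson network, one for nodes with
memory and one for nodes without. Their sequel~\cite{bbbb2} treats networks in
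which only some nodes receive keys, and refers to~\cite{bbbb} for the proof of
the first theorem.

The proofs in~\cite{bbbb} run forward in time and compute the expected area
under the age curve during a regeneration cycle. With memory, this area is a
random sum of dependent service times. Without memory, it is a random sum
weighted by a success-run Markov chain, and its evaluation involves the second
moment of the run length. In both cases the number of terms depends on the
terms themselves, so a Wald-type identity is needed.

In this work, we fix one instant and count backward to the newest decoded
version. Looking backward is an established idea in the study of age. Kaswan
and Ulukus~\cite[Eq.~(4)]{kaswan} wrote the version age across one link as the
number of source updates since the link was last activated, and iterated this
along a tree. Maranzatto and Michelen~\cite{mm} identified the age in ordinary
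gossip with a first passage time, which led to short proofs of moment
identities in~\cite{mu}. Monzon Baeza~\cite[Prop.~1]{baeza} observed that the
elapsed-time age under a $k$-of-$n$ fusion rule is the $k$th smallest of the
sensor ages. Our count for nodes with memory combines the observations
of~\cite{kaswan} and~\cite{baeza}. For nodes without memory, a truncated
geometric law for the age \emph{at update instants} already appears
in~\cite{bbbb}. The step that shortens the proof is to look at a \emph{fixed}
instant: the elapsed part of the current version cycle is then one more trial,
with the same law as each completed cycle.

The contributions are as follows:
\begin{itemize}
\item We prove Theorems 1 and 2 of~\cite{bbbb}, including almost sure
convergence, for independent Poisson counters with arbitrary positive rates and
every threshold $k$ that the node can meet. No service times, Markov chain or
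cycle areas are computed.
\item The same argument gives the entire stationary law of the age in both
schemes.
\end{itemize}
Beyond elementary properties of Poisson processes, we use only the ergodic
theorem for i.i.d.\ sequences, where~\cite{bbbb} uses the renewal reward
theorem. Section~\ref{sec:disc} shows that the strong law of large numbers
would also suffice.

\section{System Model and Metric}

We use the model of~\cite{bbbb}. The source, node $0$, generates version $\ell$
at time $\tau_\ell$. Here $\tau_0=0$, and $\tau_1<\tau_2<\cdots$ are the points
of a Poisson counter $N_0(t)$ of rate $\lambda_s>0$. At time $\tau_\ell$, each
of the $n$ receivers obtains its own key of version $\ell$. The receivers form
a directed graph, whose edge $e_{ij}$ is activated at the points of a Poisson
counter of rate $\lambda_{ij}>0$. All counters are independent.\footnote{The
wording in~\cite{bbbb} is ``pairwise independent,'' but the order statistics
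and renewal arguments there rely on mutual independence, and we read the model
in that way.} When $e_{ij}$ is activated, node $i$ sends node $j$
\begin{itemize}
\item in the \emph{memory} scheme, every key it has obtained from the source
and not yet sent along $e_{ij}$;
\item in the \emph{memoryless} scheme, only its latest key from the source.
\end{itemize}

Fix a receiver $j$, and let $n_j$ be the number of edges into $j$ from other
receivers. Node $j$ decodes a version once it holds $k$ keys of that version
besides its own. In~\cite{bbbb}, the threshold $k=k_j(\beta,\alpha)$ is chosen
through a precision-rate function. How it is chosen plays no role, so we allow
every integer $1\le k\le n_j$.\footnote{For $k=0$ the age is identically zero,
and both formulas below hold with $X=0$. For $k>n_j$ the node never decodes,
and the order statistic in the formulas is undefined.}

Let $N_j^k(t)$ be the newest version that node $j$ has decoded by time $t$, or
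$-1$ if there is none. The \emph{$k$-keys version age} and its time average are
\[
A_j^k(t):=N_0(t)-N_j^k(t),\quad
\Delta_j^k:=\lim_{t\to\infty}\frac1t\int_0^t\! A_j^k(s)\,ds .
\]
A bar, as in $\bar A_j^k$ and $\bar\Delta_j^k$, marks the memoryless scheme.

\section{Age Analysis}

We first fix notation common to the two schemes. Take independent exponential
variables with rates $\lambda_{ij}$, one for each of the $n_j$ edges into $j$,
and let $X:=\mathcal X_{(k:n_j)}$ be the $k$th smallest. Let $U$ be exponential
with rate $\lambda_s$ and independent of $X$.

Call a time interval \emph{good} if at least $k$ distinct edges into $j$ are
activated in it. A fixed interval of length $u$ is good with probability
$\Pr(X\le u)$. With memory, node $i$'s key of version $\ell$ reaches $j$ at the
first activation of $e_{ij}$ after $\tau_\ell$. Without memory, the same holds
if that activation precedes $\tau_{\ell+1}$, and otherwise the key never
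arrives. Hence a version $\ell$ with $\tau_\ell\le t$ has been decoded by time
$t$ if and only if
\begin{equation}\label{eq:rule}
\begin{aligned}
&(\tau_\ell,\,t]\text{ is good} &&\text{(memory)},\\
&(\tau_\ell,\,\min(\tau_{\ell+1},t)]\text{ is good} &&\text{(memoryless)}.
\end{aligned}
\end{equation}

To define the \emph{stationary system}, extend the counters to independent
Poisson processes on the whole real line. In this system, $\tau_0$ denotes the
last source point before time $0$, and $\tau_{-1}>\tau_{-2}>\cdots$ denote the
earlier ones. Let $B(t)$ and $\bar B(t)$ be the ages given
by~\eqref{eq:rule}. Each is a fixed function of the past as seen from $t$, so
its law does not depend on $t$. Read backward from time $0$, the counters are
again independent Poisson processes with the same rates.

\subsection{Nodes with Memory}

\begin{theorem}[{\cite[Thm.~1]{bbbb}}]\label{thm:mem}
In the memory scheme, with $1\le k\le n_j$,
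\[
\Delta_j^k=\frac{\E[X]}{\E[U]}\quad\text{w.p. }1.
\]
\end{theorem}

The following routine lemma serves both schemes. It uses Birkhoff's ergodic
theorem in this form~\cite[Ch.~6]{durrett}: if $(\xi_m)_{m\in\mathbb Z}$ are
i.i.d., $f\ge0$ is measurable and $Y_m=f(\xi_m,\xi_{m-1},\dots)$, then
$(Y_1+\dots+Y_m)/m\to\E[Y_1]$ w.p.~1.

\begin{lemma}\label{lem:avg}
With probability $1$, both time averages exist, and $\Delta_j^k=\E[B(0)]$ and
$\bar\Delta_j^k=\E[\bar B(0)]$.
\end{lemma}

\begin{Proof}
The argument is the same in both schemes. Call a slot $(m-1,m]$,
$m\in\mathbb Z$, \emph{clearing} if it is good and contains no source update.
Slots are clearing independently with the same positive probability, so w.p.~1
clearing slots occur arbitrarily far in both directions. By~\eqref{eq:rule},
the age is zero at the end of a clearing slot, and from then on it depends only
on later points. Thus $B$ is locally bounded, and $A_j^k(t)=B(t)$ for all large
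$t$.

It remains to average $B$. Apply the ergodic theorem with $\xi_m$ the points of
all counters in slot $m$, measured from its start, and
$Y_m=\int_{m-1}^m B(s)\,ds$. Since $\E[Y_1]=\E[B(0)]$, this gives the limit
along integer times. Since $B\ge0$, the limit holds along all times.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:mem}]
Look backward from time $0$ in the stationary system. The times since the last
activations of the edges into $j$ are independent exponentials with rates
$\lambda_{ij}$. Their $k$th smallest, $W$, therefore has the law of $X$, and it
is independent of the source. By~\eqref{eq:rule}, the decoded versions are
exactly those generated before time $-W$. Hence
\[
B(0)=\text{the number of source updates in }[-W,0].
\]
Given $W$, this count is Poisson with mean $\lambda_sW$. So
$\E[B(0)]=\lambda_s\E[X]=\E[X]/\E[U]$, and Lemma~\ref{lem:avg} applies.
\end{Proof}

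\subsection{Nodes without Memory}

\begin{theorem}[{\cite[Thm.~2]{bbbb}}]\label{thm:nomem}
In the memoryless scheme, with $1\le k\le n_j$ and $\mu:=\Pr(X\le U)>0$,
\[
\bar\Delta_j^k=\frac{1-\mu}{\mu}
=\frac{\E[\min(X,U)]}{\Pr(X\le U)\,\E[U]}\quad\text{w.p. }1.
\]
\end{theorem}

\begin{Proof}
Look backward from time $0$ in the stationary system. The source updates cut
the past into the intervals
\[
I_0=(\tau_0,0],\quad I_1=(\tau_{-1},\tau_0],\quad
I_2=(\tau_{-2},\tau_{-1}],\ \dots
\]
By~\eqref{eq:rule}, version $-r$ has been decoded exactly when $I_r$ is good.
Hence
\[
\bar B(0)=\min\{r\ge0: I_r\text{ is good}\}.
\]
The lengths $|I_0|,|I_1|,\dots$ are the interarrival times of the reversed
source process, so they are i.i.d.\ copies of $U$. Given the source, these
disjoint intervals are good independently, an interval of length $u$ with
probability $\Pr(X\le u)$. Averaging over the independent lengths gives
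$\Pr(\bar B(0)\ge r)=(1-\mu)^r$. Summing over $r\ge1$ gives
$\E[\bar B(0)]=(1-\mu)/\mu$, and Lemma~\ref{lem:avg} yields the first equality.
The second holds because
\[
\frac{\E[\min(X,U)]}{\E[U]}
=\int_0^\infty\!\Pr(X>u)\,\lambda_se^{-\lambda_su}\,du
\]
equals $\Pr(X>U)=1-\mu$.
\end{Proof}

The \emph{scalable homogeneous network} of~\cite{bbbb} is the complete graph on
the $n$ receivers with all rates $\lambda_{ij}=\lambda_e/(n-1)$. For it we
recover Corollaries 1 and 3 of~\cite{bbbb}, the latter in product form.

\begin{corollary}
In the scalable homogeneous network, let $1\le k\le n-1$ and
$\rho_i:=\frac{(n-1)\lambda_s}{(n-i)\lambda_e}$. Then, w.p.~1,
\[
\Delta_j^k=\sum_{i=1}^k\rho_i,\qquad
\bar\Delta_j^k=\prod_{i=1}^k(1+\rho_i)-1 .
\]
\end{corollary}

\begin{Proof}
Once $i-1$ distinct edges into $j$ have been activated, the wait for a new one
is exponential with rate $(n-i)\lambda_e/(n-1)=\lambda_s/\rho_i$, independently
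of the past. The variable $X$ is distributed as the sum of the first $k$ waits.
Hence $\lambda_s\E[X]=\sum_i\rho_i$ and
$\mu=\E[e^{-\lambda_sX}]=\prod_i(1+\rho_i)^{-1}$.
\end{Proof}

\section{Discussion and Conclusion}\label{sec:disc}

The proofs above are complete, and we add two remarks.

First, the ergodic theorem in Lemma~\ref{lem:avg} can be replaced by the strong
law of large numbers. The ends of the clearing slots after time $0$ cut $B$
into i.i.d.\ pieces of geometric length. By the strong law, the averages
$\frac1t\int_0^tB(s)\,ds$ converge w.p.~1 to a constant $c\in[0,\infty]$. Each
average has mean $\E[B(0)]$ and, by Jensen's inequality, second moment at most
$\E[B(0)^2]$. This bound is finite for both the mixed Poisson and the geometric
law, which we derived without using the lemma. The averages are therefore
uniformly integrable, so $c=\E[B(0)]$, and likewise for $\bar B$. This route
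does not require the area of a piece to be evaluated either.

Second, the formulas bound the value of memory on any network with
$1\le k\le n_j$:
\[
\Delta_j^k\le\bar\Delta_j^k\le e^{\Delta_j^k}-1\quad\text{w.p. }1.
\]
The left inequality holds because, by~\eqref{eq:rule}, a version decoded
without memory is also decoded with memory. The right one follows from Jensen's
inequality, $\mu=\E[e^{-\lambda_sX}]\ge e^{-\lambda_s\E[X]}$. This quantifies
the observation in~\cite{bbbb} that the two schemes approach each other when
gossip is frequent.

\medskip
\noindent{\bf Conclusion.} Both age formulas of~\cite{bbbb} can be read from
the past of a single instant. With memory, the age counts the source updates in
the shortest good window that ends at the present. Without memory, it counts
the failures before the first success in independent trials with success
probability $\Pr(X\le U)$.

\end{document}
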